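# How Many Disjoint Biclusters Does an Arbitrary Data Matrix Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bicluster structure summarizes a matrix by its averages over several disjoint submatrices and over the remaining background. Such structures were introduced into spectral goodness-of-fit testing because a regular grid may need too many blocks. We ask how much they save on an arbitrary $m\times m$ matrix with entries in $[0,1]$, when the misfit is measured in operator norm. With $K\le m$ biclusters, the worst-case misfit has order $m/\sqrt{\log 2K}$, just as for a grid. This extends the optimal lower bound for the weak regularity lemma to all families of disjoint submatrices. For $m\sqrt{\log m}\le K\le m^{5/4}$, the order is $m^3/K^2$. Thus the noise level $\sqrt m$ is reached with $\Theta(m^{5/4})$ biclusters, whereas a grid needs $\Theta(m^2)$ blocks. We also derive the behavior of the test statistic of Watanabe and Suzuki outside their model. For structures chosen independently of the noise, $m^{5/4}$ is the sharp worst-case threshold for an outlying singular value, and a mean matrix of rank at most five attains it.

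## 1 Introduction

A relational data matrix records a quantity for each pair of objects from two sets, such as the rating that a customer gives to a product. Biclustering describes such a matrix through submatrices whose entries are treated as alike. One may require these submatrices to form a *regular grid*, obtained by clustering the rows and the columns, or only require them to be *disjoint*.

Watanabe and Suzuki [17] developed a goodness-of-fit test for the disjoint model. It standardizes the entries within each fitted group and rejects when the resulting matrix has too large an operator norm. On their questionnaire data, the test accepted 30 biclusters, while its grid counterpart required 644 blocks. Their theory assumes that the mean matrix has an exact bicluster structure. Since real matrices rarely do, it is natural to ask how many disjoint biclusters a matrix needs when no structure is assumed, and whether the saving over a grid survives. Three lines of work bear on this question.

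**Spectral tests on the number of blocks.** Such tests are available for networks [1, 13], regular grids [16] and disjoint biclusters [17]. See [18] for recent work with a growing number of communities. When too few biclusters are fitted to a matrix from the model, the statistic $T$ of [17] is $O_p(m^{5/3})$ and $\Omega_p(m^{2/3})$. Its behavior outside the model is explicitly left aside there.

**Regularity lemmas.** Frieze and Kannan [9] showed that every bounded matrix is within $\varepsilon m^2$, in cut norm, of its averages over a grid with $2^{O(\varepsilon^{-2})}$ blocks. They also showed that a sum of $O(\varepsilon^{-2})$ constant submatrices suffices if these may overlap. Conlon and Fox [6] proved that grids need $2^{\Omega(\varepsilon^{-2})}$ blocks. Disjoint biclusters lie between these two models, and they include the cylinder partitions of Duke, Lefmann and Rödl [8]. We are not aware of a sharp bound for them.

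**Quantization by cell averages.** For a random vector in the unit ball, the best averaging over $k$ cells loses covariance of order $1/\sqrt{\log k}$ in the worst case [3, 11]. In one dimension, dithering makes a quantizer unbiased if its output values may be chosen freely [10]. That freedom is absent here, because the fitted value of a bicluster must be its own average.

In this study, we obtain the following worst-case misfits in operator norm, up to constant factors.

| Number of groups | Disjoint biclusters | Regular grid |
|---|---|---|
| $1\le K\le m$ | $m/\sqrt{\log 2K}$ | $m/\sqrt{\log 2K}$ |
| $m\sqrt{\log m}\le K\le m^{5/4}$ | $m^3/K^2$ | $m/\sqrt{\log m}$ |
| Least $K$ with misfit at most $\sqrt m$ | $m^{5/4}$ | $m^2$ |

In the remaining window $m<K<m\sqrt{\log m}$, our bounds differ by a factor $O((\log m)^{1/4})$.

The exponent $5/4$ arises as follows. Cutting each row into $q$ level sets uses $mq$ biclusters and guarantees a misfit of $m/q$, which reaches $\sqrt m$ at $K=m^{3/2}$. We use a fixed-point argument to tilt and randomize the level sets. The typical error in an entry is still $1/q$, but its expectation is only $1/q^2$. Down to the level $\sqrt m$, the operator norm is governed by this expectation.

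Sect. 2 describes the problem. Sect. 3 proves the upper and lower bounds, and Sect. 4 treats the test statistic. We discuss the limitations in Sect. 5 and conclude in Sect. 6. The longer proofs of lemmas are in the appendices.

## 2 Problem setting and statistical model

A *bicluster structure* $g$ on an $m\times m$ matrix is a family of pairwise disjoint, possibly empty sets $\mathcal I_k=I_k\times J_k$, $k=1,\dots,K$. The remaining entries form the *background* $\mathcal I_0$, which need not be a submatrix. The sets $\mathcal I_0,\dots,\mathcal I_K$ are the *groups* of $g$. We write $\mathcal G_K$ for the set of all such structures.

Let $\bar P^g$ be obtained from a matrix $P$ by averaging within each group, and put $R_g(P)=P-\bar P^g$. The worst-case misfit is
$$
e(m,K)=\sup_{P\in[0,1]^{m\times m}}\ \min_{g\in\mathcal G_K}\|R_g(P)\|_{\rm op}.
$$
We define $e^{\rm grid}(m,K)\ge e(m,K)$ by restricting the minimum to regular grids with at most $K$ blocks.

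For an observed matrix $A$, let $\hat Z$ be obtained by dividing $R_g(A)$, on each group, by its root mean square on that group. We set $\hat Z=0$ on groups with one entry. The statistic of [17] is
$$
T(g)=\frac{\|\hat Z\|_{\rm op}^2-4m}{2^{4/3}m^{1/3}}.
$$
The test rejects when $T$ exceeds a fixed quantile of the Tracy–Widom distribution. Its sequential version fits $0,1,2,\dots$ biclusters and returns the first accepted number $\hat K$.

**Notations.** We write $\langle X,Y\rangle=\sum X_{ij}Y_{ij}$, and $\|\cdot\|_{\rm F}$ for the associated norm. The cut norm $\|X\|_\square=\max_{I,J}|\sum_{I\times J}X_{ij}|$ satisfies
$$
\|X\|_\square\le m\|X\|_{\rm op},\qquad |u^\top Xv|\le4\|u\|_\infty\|v\|_\infty\|X\|_\square. \tag{1}
$$
Since $R_g$ is an orthogonal projection,
$$
\langle R_g(P),P\rangle=\|R_g(P)\|_{\rm F}^2. \tag{2}
$$
The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that in Sect. 4 they may depend on the number of latent factors.

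**Assumptions.** Sect. 3 needs no statistical model. In Sect. 4 we assume the following.

1. $A=P+Z$, where $P\in[0,1]^{m\times m}$ is deterministic.
2. The entries of $Z$ are independent standard Gaussian variables, and $m\to\infty$.

We impose no condition on the sizes of the fitted biclusters or on the shape of the background.

## 3 The optimal misfit of a bicluster structure

**Theorem 3.1 (Upper bound).** *For $m\ge2$ and $1\le K\le m^2$,*
$$
e(m,K)\le C\max\Big\{\frac{m^3}{K^2},\frac{m^{7/4}}{K}\Big\},\qquad e^{\rm grid}(m,K)\le\frac{Cm}{\sqrt{\log 2K}}.
$$

*Proof.* We use two lemmas.

**Lemma 3.1.** *If a random matrix $X$ has independent rows $\xi_i$, then*
$$
\mathbb E\|X\|_{\rm op}^2\le\sum_i\big(\|\mathbb E\xi_i\|^2+\|{\rm Cov}\,\xi_i\|_{\rm op}\big)+\Big(\sum_i\mathbb E\|\xi_i\|^4\Big)^{1/2}.
$$

*Proof.* We have $X^\top X=\sum_i\xi_i\xi_i^\top$, so the first sum bounds $\|\mathbb EX^\top X\|_{\rm op}$. By independence, $\mathbb E\|X^\top X-\mathbb EX^\top X\|_{\rm F}^2\le\sum_i\mathbb E\|\xi_i\|^4$. ∎

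The next lemma is the main construction. Its weights $\kappa$ are needed only in Sect. 4.

**Lemma 3.2.** *Let $x\in[0,1]^m$, let $q\ge2$ and $w\ge1$ be integers, and let $L\ge1$. Give each nonempty $G\subseteq\{1,\dots,m\}$ a weight $\kappa(G)\in[0,2]$ such that*
$$
|\kappa(G)-\kappa(G\setminus\{j\})|\le L/|G|\qquad(j\in G,\ |G|\ge2).
$$
*There is a random partition of $\{1,\dots,m\}$ into at most $2qw$ parts, on each of which $x$ varies by at most $1/w$, with the following property. Put $r_j=\kappa(G)(x_j-\bar x_G)$, where $G$ is the part containing $j$ and $\bar x_G$ is the average of $x$ on $G$. Then*
$$
\|\mathbb Er\|^2\le\frac{Cm}{w^2q^4},\qquad\|{\rm Cov}\,r\|_{\rm op}\le\frac{CL^2}{w^2},\qquad\mathbb E\|r\|^4\le\frac{C}{w^4}\Big(\frac{m^2}{q^4}+L^2m\Big). \tag{3}
$$

*Proof.* See Appendix A. ∎

Apply Lemma 3.2 independently to each row of $P$, and let $R^\kappa$ be the matrix with the resulting rows $r$. The parts form at most $2mqw$ disjoint biclusters. Lemma 3.1 and the inequality $m^{3/2}/q^2\le m^2/q^4+m$ give
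$$
\mathbb E\|R^\kappa\|_{\rm op}^2\le\frac C{w^2}\Big(\frac{m^2}{q^4}+L^2m\Big). \tag{4}
$$
Take $\kappa\equiv1$ and $L=1$, so that $R^\kappa=R_g(P)$. The first bound of the theorem follows in three cases.

- If $K<4m$, use the trivial bound $e(m,K)\le m$.
- If $4m\le K\le4m^{5/4}$, use (4) with $w=1$ and $q=\lfloor K/(2m)\rfloor$.
- If $K>4m^{5/4}$, use (4) with $q=\lceil m^{1/4}\rceil$ and $w=\lfloor K/(2mq)\rfloor$.

The second bound is an operator-norm form of weak regularity. We prove it by projection and rounding, in the spirit of [3, 11]. We may assume that $d=\lfloor\log_{256}K\rfloor\ge1$, and we have $d\le\sqrt m$. Let the columns of $V$ be the top $d$ right singular vectors of $P$. Then $\|P-PVV^\top\|_{\rm op}\le m/\sqrt d$, and the rows of $X=PV/\sqrt m$ have norm at most $1$.

Round each entry of $X$, independently and without bias, to a neighboring point of $d^{-1/2}\mathbb Z$. By Lemma 3.1, some outcome $\tilde X$ satisfies $\|X-\tilde X\|_{\rm op}^2\le m/d+\sqrt m\le2m/d$. Each row of $\sqrt d\,\tilde X$ is an integer vector of $\ell^1$ norm at most $2d$. There are therefore at most $2^d\binom{3d}{d}\le16^d$ distinct rows.

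Let $\Pi_1$ be the projection that averages over the classes of equal rows. Since $\Pi_1\tilde X=\tilde X$,
$$
\|(I-\Pi_1)P\|_{\rm op}\le\|P-\sqrt m\,\tilde XV^\top\|_{\rm op}\le3m/\sqrt d.
$$
Construct $\Pi_2$ in the same way for the columns. The resulting grid has at most $256^d\le K$ blocks. Its residual $(I-\Pi_1)P+\Pi_1P(I-\Pi_2)$ has norm at most $6m/\sqrt d$. ∎

The lower bounds hold even in cut norm.

**Theorem 3.2 (Lower bound).** *Let $m$ be sufficiently large.*

*(a) Let $1\le K\le m^{5/4}$ and $\nu=1+K/m$. There is $P\in[0,1]^{m\times m}$ such that*
$$
\|R_g(P)\|_\square\ge\frac{cm^2}{\nu\,(\nu+\sqrt{\log 2K})}\qquad\text{for all }g\in\mathcal G_K.
$$

*(b) Let $1\le K\le m^2/4$. There is $P\in[0,1]^{m\times m}$ such that $\|R_g(P)\|_\square\ge cm^2/\sqrt{\log2K}$ for every regular grid $g$ with at most $K$ blocks.*

*Proof.* We construct a matrix of low rank that has no large, nearly constant submatrix. This forces a large Frobenius misfit, which (2) converts into a large cut norm. The building block is a matrix of random inner products. The anti-concentration of inner products on large product sets is the idea behind the gap-Hamming lower bounds [5, 15]. We need a finite version that also covers very thin submatrices.

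**Lemma 3.3.** *There are constants $\eta\in(0,1)$, $B\ge1$ and $M_0\ge400$ with the following property. For each $M\ge M_0$ and $d=8\lceil\log M\rceil$, there is an $M\times M$ matrix $S$ such that:*

1. *For all $I,J$ and $t\in\mathbb R$, at most $|I||J|/4+8M$ entries of $I\times J$ satisfy both $|S_{ij}|\le10$ and $|S_{ij}-t|\le\eta$.*
2. *At most $M^2/10$ entries satisfy $|S_{ij}|>10$.*
3. *Any two rows, and any two columns, are at Euclidean distance at least $\eta\sqrt M$.*
4. *There are matrices $S',S''$ within Frobenius distance $\eta M/50$ of $S$ such that $|S'_{ij}|\le B$ and $S''_{ij}=d^{-1/2}\langle x_i',y_j'\rangle$, with $x_i',y_j'\in[-B,B]^d$.*

*Proof.* See Appendix B. ∎

Let $q\ge1$ and $M\ge M_0$ be integers with
$$
qM\le m,\qquad K\le c_0q^2M, \tag{5}
$$
where $c_0$ is a small constant. Put $s=\lfloor m/(qM)\rfloor$ and $m'=qMs\ge m/2$. Index $m'$ rows and $m'$ columns by $\{1,\dots,q\}\times\{1,\dots,M\}\times\{1,\dots,s\}$, and call this submatrix the *core*. On the core define
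$$
W_{(u,i,a),(v,j,a')}=u+v+S_{ij},
$$
and set $W=0$ elsewhere. Define $W'$ and $W''$ likewise from $S'$ and $S''$.

We first show that every matrix $F$ that is constant on the groups of some $g\in\mathcal G_K$ satisfies
$$
\|W-F\|_{\rm F}\ge\eta m/7. \tag{6}
$$
Call an entry of the core *fitted* if $|S_{ij}|\le10$ and $|W-F|\le\eta$ there. Let $I\times J$ be the intersection of a bicluster with the core, and let $t$ be the value of $F$ on it. Let $\alpha_u$ count the rows of $I$ with first coordinate $u$, and define $\beta_v$ similarly for $J$.

In the block $(u,v)$, this bicluster has at most $\alpha_u\beta_v/4+8Ms^2$ fitted entries. To see this, select each index $i$ with probability equal to the fraction of its $s$ copies that lie in $I$. Do the same independently for the columns, and take expectations in property 1 with the value $t-u-v$.

A block can contain fitted entries of this bicluster only if $|u+v-t|\le11$. Each $u$ thus has at most 23 admissible values of $v$, and conversely. The values $u$ with $\alpha_u\le|I|/92$ contribute at most $|I||J|/4$ fitted entries. The other values of $u$ involve at most $92\cdot23$ admissible blocks. Hence the bicluster has at most $|I||J|/2+CMs^2$ fitted entries.

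Since $F$ is also constant on the background, property 1 applied to each whole block shows that the background has at most $m'^2(1/4+8/M)$ fitted entries. The fraction of the core that is fitted is therefore at most
$$
\frac12+\frac{CK}{q^2M}+\frac14+\frac8M\le0.8
$$
when $c_0$ is small. By property 2, at least $m'^2/10$ entries have $|W-F|>\eta$. This proves (6).

Now put $R=R_g(W')$. By (6) and property 4, $\|R\|_{\rm F}\ge\eta m/10$. By (2),
$$
\langle R,W''\rangle\ge\|R\|_{\rm F}\big(\|R\|_{\rm F}-\|W'-W''\|_{\rm F}\big)\ge\eta^2m^2/200.
$$
The matrix $W''$ is a sum of two rank-one matrices with entries bounded by $q$, and $d$ rank-one matrices with entries bounded by $B^2/\sqrt d$. So (1) gives $\langle R,W''\rangle\le4(2q+B^2\sqrt d)\|R\|_\square$. The matrix with entries $P_{ij}=(W'_{ij}+B)/(2q+2B)\in[0,1]$ therefore satisfies
$$
\|R_g(P)\|_\square\ge\frac{cm^2}{q\,(q+\sqrt{\log M})}. \tag{7}
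$$

If $K\le c_0m$, choose $q=1$ and $M=\max\{M_0,\lceil K/c_0\rceil\}$. Otherwise choose $q=\lceil2K/(c_0m)\rceil$ and $M=\lfloor m/q\rfloor$. In both cases (5) holds, $q\le C\nu$, and $\log M\le C\log2K$. This proves (a), and also (b) for $K\le m$.

For (b) with $K>m$, take $q=1$ and $M=m$. By symmetry, we may assume that the grid has at most $m/2$ row classes. For a class of $r$ rows and any vector $f$, property 3 gives
$$
\sum_i\|W_{i\cdot}-f\|^2\ge\frac1{2r}\sum_{i,i'}\|W_{i\cdot}-W_{i'\cdot}\|^2\ge\frac{(r-1)\eta^2m}2.
$$
Summing over the classes proves (6) for every $F$ that is constant on the blocks. Then (7) follows as before. ∎

Together with (1), the two theorems give the table in Sect. 1. They also give a statement about graphs.

**Corollary 3.3.** *For every small $\varepsilon>0$ and all sufficiently large $m$, there is $A\in\{0,1\}^{m\times m}$ such that every structure $g$ with $\|R_g(A)\|_\square\le\varepsilon m^2$ has at least $2^{c\varepsilon^{-2}}$ biclusters.*

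*Proof.* Fix $K$, and take $P$ from Theorem 3.2(a). Round its entries independently and without bias to $\{0,1\}$. By Hoeffding's inequality and a union bound, some outcome $A=P+E$ has $\|E\|_\square\le2m^{3/2}$. For every $g\in\mathcal G_K$,
$$
\|\bar E^g\|_\square\le\sum_{k=0}^K\Big|\sum_{\mathcal I_k}E_{ij}\Big|\le(2K+1)\|E\|_\square.
$$
Hence $\|R_g(A)\|_\square\ge cm^2/\sqrt{\log2K}$ for large $m$. Take $\log K$ to be a small multiple of $\varepsilon^{-2}$. ∎

Thus the Conlon–Fox bound needs only disjointness, even when a background of arbitrary shape is allowed. In particular, it applies to $\varepsilon$-regular cylinder partitions of bipartite graphs, since their misfit in cut norm is $O(\varepsilon m^2)$.

## 4 The test statistic outside the bicluster model

We consider a latent factor model with row and column effects, of the kind commonly used for ratings [12]. Fix $d\ge0$, and let $m=b^{d+1}$ for an integer $b$. Index the rows by $(u,x)$ and the columns by $(v,y)$, where $u$, $v$ and the $d$ coordinates of $x$ and $y$ range over $\{0,1/b,\dots,(b-1)/b\}$. Put
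$$
P^{(d)}_{(u,x),(v,y)}=\frac{u+v+\langle x,y\rangle}{d+2}.
$$
This matrix has rank at most $d+2$.

**Theorem 4.1 (Too few biclusters).** *Let $P=P^{(d)}$. There is $c>0$ such that the inequality*
$$
T(g)\ge c\,m^{5/3}K^{-4/(d+2)} \tag{8}
$$
*holds with probability tending to one in each of the following senses:*

*(a) simultaneously for all $1\le K\le cm^{(d+2)/(d+4)}$ and all $g\in\mathcal G_K$;*

*(b) if $d\le3$, for every deterministic sequence $g\in\mathcal G_K$ with $1\le K\le cm^{(d+2)/4}$.*

Over the range in (b), the right side of (8) decreases from order $m^{5/3}$ to order $m^{2/3}$, which are the two orders in [17]. By (a), the sequential test returns $\hat K>cm^{(d+2)/(d+4)}$ with probability tending to one, whichever localization algorithm is used.

*Proof.* We need a bound on the Frobenius misfit and a description of a single standardized group.

**Lemma 4.1.** *If $b\ge8$ and $1\le K\le cb^{d+2}$, then $\|R_g(P^{(d)})\|_{\rm F}^2\ge cm^2K^{-2/(d+2)}$ for all $g\in\mathcal G_K$.*

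*Proof.* See Appendix C. ∎

**Lemma 4.2.** *Let $P\in[0,1]^{m\times m}$, and let $G$ be a fixed set of $N\ge2$ entries. Let $R_G$ and $Z_G^\circ$ be the restrictions of $P$ and $Z$ to $G$, with their averages subtracted. Put $\rho=\|R_G\|$, $Y=R_G+Z^\circ_G$ and $\hat Z_G=\sqrt N\,Y/\|Y\|$.*

1. *$\mathbb E\hat Z_G=\kappa_GR_G$ for a scalar $\kappa_G\ge1/2$, and ${\rm Var}\langle\hat Z_G,R_G\rangle\le C\rho^2$.*
2. *For $h\ge1$, we have $\langle\hat Z_G,R_G\rangle\ge\rho^2/4-68h$ with probability at least $1-4e^{-2h}$.*
3. *If $N\ge40$, then $\kappa_G\le2$ and $|\kappa_G-(1+\rho^2/N)^{-1/2}|\le C/N$. Moreover, the centered vector $\Xi_G=\hat Z_G-\kappa_GR_G-Z_G^\circ$ satisfies*
$$
\|{\rm Cov}\,\Xi_G\|_{\rm op}\le C(1+\rho^2)/N,\qquad\mathbb E\|\Xi_G\|^4\le C(1+\rho^2)^2.
$$

*Proof.* See Appendix D. ∎

The matrix $P$ is an average of $d+2$ rank-one matrices of norm at most $m$, and $\hat Z$ sums to zero on each group. Therefore
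$$
m\|\hat Z\|_{\rm op}\ge\langle\hat Z,P\rangle=\sum_G\langle\hat Z_G,R_G\rangle, \tag{9}
$$
where the sum runs over the groups with at least two entries. Write $R=R_g(P)$. Lemma 4.1 applies in both parts of the theorem.

For (a), apply Lemma 4.2(2) with $h=m$ to each of the at most $4^m$ submatrices. For every $K\ge1$, also apply it with $h=mK$ to each of the at most $4^{mK}$ possible backgrounds. The total failure probability tends to zero because $4<e^2$. Outside the failure event, the sum in (9) is at least $\|R\|_{\rm F}^2/4-136mK$ for all $K$ and $g\in\mathcal G_K$. By Lemma 4.1, this is at least $\|R\|_{\rm F}^2/8$ in the stated range.

For (b), the terms in (9) are independent. By Lemma 4.2(1), their sum has mean at least $\|R\|_{\rm F}^2/2$ and variance at most $C\|R\|_{\rm F}^2$. Since $\|R\|_{\rm F}\to\infty$, the sum exceeds $\|R\|_{\rm F}^2/8$ with probability tending to one.

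In both cases, $\|\hat Z\|_{\rm op}$ is at least a fixed multiple of $mK^{-2/(d+2)}$. This exceeds $4\sqrt m$ when the constant in the range of $K$ is small, and (8) follows. ∎

For $d=3$, part (b) extends up to a constant multiple of $m^{5/4}$. The next theorem shows that no bounded mean matrix keeps an outlier beyond this order for all structures.

**Theorem 4.2 (Sufficiently many biclusters).** *Let $P\in[0,1]^{m\times m}$ be any sequence of matrices, and let $K/m^{5/4}\to\infty$. There are deterministic $g\in\mathcal G_K$ such that $\|\hat Z\|_{\rm op}\le(2+o_p(1))\sqrt m$. Equivalently,*
$$
\max\{T(g),0\}=o_p(m^{2/3}).
$$

*Proof.* Standardization shrinks different groups by different factors, so we build these factors into the partition. Put $q=\lceil m^{1/4}\rceil$. Choose integers $\ell\to\infty$ with $\ell\le\log m$ and $2mq\ell^3\le K$, and put $w=\ell^2$.

For a set $G$ of entries in one row, let $\kappa(G)=\kappa_G$ if $|G|\ge\ell$, and let $\kappa(G)=0$ otherwise. Deleting an entry changes the empirical variance $\rho^2/N$ by $O(1/N)$. By Lemma 4.2(3), the hypothesis of Lemma 3.2 therefore holds with $L=C\ell$.

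Apply that lemma independently in each row. By (3), (4) and Markov's inequality, we can fix an outcome for which $R^\kappa$ and its rows $r_i$ satisfy
$$
\|R^\kappa\|_{\rm op}^2\le Cm/\ell^2,\qquad\sum_i\|r_i\|^4\le Cm^2/\ell^6. \tag{10}
$$
Split every part with fewer than $\ell$ entries into single entries. This gives a structure $g$ with at most $2mqw\ell\le K$ biclusters, and
$$
\hat Z=R^\kappa+R_g(Z)+\Xi.
$$
Here $\Xi$ consists of the independent vectors $\Xi_G$, $|G|\ge\ell$, and is zero elsewhere.

The matrix $\bar Z^g$ is centered and independent of $R_g(Z)$. Jensen's inequality and the Gaussian bound $\mathbb E\|Z\|_{\rm op}\le2\sqrt m$ [7] give $\mathbb E\|R_g(Z)\|_{\rm op}\le2\sqrt m$. By Gaussian concentration, $\|R_g(Z)\|_{\rm op}\le2\sqrt m+O_p(1)$.

On every group, $\rho^2/N\le w^{-2}$. By Lemma 4.2(3), each row $\Xi_i$ has a covariance matrix of norm at most $C/\ell$. Minkowski's inequality and $\kappa_G\ge1/2$ give
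$$
\big(\mathbb E\|\Xi_i\|^4\big)^{1/2}\le C\sum_{G\text{ in row }i,\ |G|\ge\ell}(1+\|R_G\|^2)\le C(qw+\|r_i\|^2).
$$
By (10), $\sum_i\mathbb E\|\Xi_i\|^4=o(m^2)$. Lemma 3.1 now yields $\mathbb E\|\Xi\|_{\rm op}^2=o(m)$. The three bounds together prove the theorem. ∎

## 5 Discussion

In the worst case, the benefit of leaving the grid appears only when there are more biclusters than rows. This second regime concerns real-valued data and mean matrices, since a binary matrix is fitted exactly by $m$ biclusters. The optimal rate there is attained by biclusters that lie in single rows. Thin fitted biclusters, like many of those reported in [17], can therefore be an efficient way to approximate a matrix even when they reflect no latent group.

Several points remain open.

- We have not determined the order of $e(m,K)$ for $m\ll K\ll m\sqrt{\log m}$.
- Theorem 4.2 removes the outlier at leading order, but it does not prove acceptance at a fixed Tracy–Widom quantile. That would require control of $\|\hat Z\|_{\rm op}$ on the scale $m^{-1/6}$.
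- The threshold $m^{5/4}$ for $T$ concerns structures that do not depend on the noise. For structures fitted to the same data, we do not claim that Theorem 4.1(a) is sharp.
- Lemma 3.2 uses Brouwer's theorem and does not provide an efficient algorithm.

## 6 Conclusion

We determined, up to constants and outside a narrow window, how well $K\le m^{5/4}$ disjoint biclusters can fit an arbitrary bounded matrix in operator norm. Up to $K=m$, they obey the same logarithmic law as a regular grid. Beyond that point their misfit decays polynomially, and it reaches the noise level at $K\asymp m^{5/4}$. The same order is the worst-case threshold for an outlier in the standardized residual matrix of a fixed structure.

## Appendix A: Proof of Lemma 3.2

**The bias for $w=1$.** This step works for an index set of any size $n$, and uses only $0\le\kappa\le2$. Consider the $2q-1$ points
$$
z_k=-2\,{\rm sgn}(k)\log(1-|k|/q),\qquad|k|\le q-1.
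$$
They span $[-2\log q,2\log q]$. For $0\le k\le q-2$, we have $z_{k+1}-z_k\le2/(q-k-1)\le4/(q-k)$. Since $e^{|z_k|/2}=q/(q-|k|)$, every gap adjacent to one of these points $z$ has length at most
$$
\Delta(z)=\min\{2,\ 4e^{|z|/2}/q\}.
$$

Let $\Lambda=c_1q^2$, where $c_1\le1/40$ is chosen below. For $y\in[-2\Lambda,2\Lambda]^n$, put
$$
\psi_j=x_j+{\rm arsinh}\,y_j.
$$
Then $|\psi_j|\le1+\log(1+4\Lambda)\le2\log q$. Round each $\psi_j$, independently and without bias, to one of its neighboring points $z_k$. Call this point the *label* of $j$, and partition the indices by label.

The law of the labels depends continuously on $y$, and $|r_j|\le2$. So $y\mapsto\Lambda\,\mathbb Er$ is a continuous map of the cube into itself. By Brouwer's theorem, we can fix $y$ with
$$
y=\Lambda\,\mathbb Er. \tag{11}
$$

Consider any outcome and a part $G$ with label $z$. For $j\in G$, put $a_j=x_j-\bar x_G$. Both $\psi_j-x_j$ and $z-\bar x_G$ lie in $[z-3,z+3]$, where $\cosh$ is within constant factors of $e^{|z|}$. Since $y_j=\sinh(\psi_j-x_j)$, the mean value theorem gives a number $0<\theta_j\le Ce^{|z|}$ such that
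$$
a_j\big(y_j-\sinh(z-\bar x_G)\big)=\theta_j\big(a_j(\psi_j-z)-a_j^2\big)\le\frac{\theta_j\Delta(z)^2}4\le\frac{Ce^{2|z|}}{q^2}\le\frac{C(1+y_j^2)}{q^2}.
$$
Multiply by $\kappa(G)$, sum over all indices, and use $\sum_{j\in G}a_j=0$. This gives
$$
\langle r,y\rangle\le C_1q^{-2}(n+\|y\|^2),
$$
where $C_1$ does not depend on $c_1$. Taking expectations and using (11), we get $\|y\|^2\le c_1C_1(n+\|y\|^2)$. Choose $c_1\le1/(2C_1)$. Then $\|y\|^2\le n$, and hence $\|\mathbb Er\|^2\le Cn/q^4$.

**General $w$.** Divide $[0,1]$ into $w$ equal intervals. Let $x_j'\in[0,1/w]$ be the distance from $x_j$ to the left end of its interval. Apply the previous step to the numbers $wx_j'$, separately and independently for each interval. This gives at most $2qw$ parts and the first bound in (3). All labels are independent.

**The covariance.** Fix $v\in\mathbb R^m$ and write
$$
f=\langle r,v\rangle=\sum_G\kappa(G)D(G),\qquad D(G)=\sum_{j\in G}(x_j-\bar x_G)(v_j-\bar v_G).
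$$
Let $f_j$ be the same sum after $j$ has been deleted from its part. It does not depend on the label of $j$, so the Efron–Stein inequality [4, Theorem 3.1] gives ${\rm Var}f\le\sum_j\mathbb E(f-f_j)^2$.

If $j$ is alone in its part, then $f=f_j$. If $j\in G$ and $N=|G|\ge2$, then
$$
D(G)-D(G\setminus\{j\})=\frac N{N-1}(x_j-\bar x_G)(v_j-\bar v_G),\qquad|D(G)|\le\frac{\sqrt N\,\|v_G\|}w,
$$
where $v_G$ is the restriction of $v$ to $G$. Hence
$$
|f-f_j|\le\frac{4|v_j-\bar v_G|}w+\frac{L\|v_G\|}{w\sqrt N}.
$$
Squaring and summing gives ${\rm Var}f\le CL^2\|v\|^2/w^2$, which is the second bound in (3).

**The fourth moment.** Since $\kappa^2\le2\kappa$, we have $\|r\|^2\le2\langle r,x'\rangle$. By the first two bounds in (3), $\langle r,x'\rangle$ has mean at most $Cm/(w^2q^2)$ and variance at most $CL^2m/w^4$. The third bound follows. ∎

## Appendix B: Proof of Lemma 3.3

Let $x_1,\dots,x_M,y_1,\dots,y_M$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $S_{ij}=d^{-1/2}\langle x_i,y_j\rangle$, $h=d/2$ and $c_2=e^{-3}/4$. Below, "with high probability" refers to $M\to\infty$.

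**Property 1.** For $k>d/2$,
$$
\mathbb E(\chi_k^2)^{-d/8}=\prod_{a=1}^{d/8}(k-2a)^{-1}\le(d/4)^{-d/8}.
$$
The Gram determinant of $r\le h$ of the vectors $x_i$ is a product of independent variables $\chi^2_d,\dots,\chi^2_{d-r+1}$. By Markov's inequality, it is smaller than $(c_2d)^r$ with probability at most $(4c_2)^{rd/8}\le M^{-3r}$. With high probability, this happens for no set of at most $h$ vectors. Condition on such $x_1,\dots,x_M$.

The columns of $S$ are now independent, and any $r\le h$ entries of a column have joint density at most $(2\pi c_2)^{-r/2}$. Fix $O(1/\eta)$ intervals of length $4\eta$ such that every interval of length $2\eta$ meeting $[-10,10]$ lies in one of them.

Given one of these intervals and a set $I$ of $r\le h$ rows, call a column *heavy* if more than $r/8$ of its entries in $I$ lie in the interval. For a sufficiently small constant $\eta$, a column is heavy with probability at most $2^r(C\eta)^{r/8}\le e^{-r}$. The probability of at least $k$ heavy columns is therefore at most $(Me^{1-r}/k)^k$.

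- For $r<h$ and $k=\lceil8M/r\rceil$, this is at most $8^{-8M/h}$.
- For $r=k=h$, it is at most $M^{-3h}$.

There are at most $M^h$ nonempty sets $I$ to consider. So with high probability, for every interval, each set of $r<h$ rows has at most $8M/r$ heavy columns, and each set of $h$ rows has at most $h$.

Now let $|I|\le|J|$, and count the entries of $I\times J$ in one of the intervals. If $|I|<h$, there are at most $|I||J|/8+8M$. If $|I|\ge h$, averaging over the $h$-element subsets of $I$ gives at most $|I|(|J|/8+h)$. This is at most $|I||J|/4$ when $|J|\ge8h$. When $|J|<8h$, the whole submatrix has at most $64h^2\le M$ entries for large $M$. Exchanging rows and columns covers the case $|I|>|J|$.

**Property 3.** The variable $\|x_i-x_{i'}\|^2/2$ has law $\chi_d^2$. By the case $r=1$ above, with high probability $\|x_i-x_{i'}\|^2\ge2c_2d$ for all $i\ne i'$. Given these vectors, $\|S_{i\cdot}-S_{i'\cdot}\|^2$ has the law of $d^{-1}\|x_i-x_{i'}\|^2\chi_M^2$. Since $\Pr(\chi_M^2\le M/2)\le e^{-cM}$, all these squared distances exceed $c_2M$ with high probability. The columns are treated in the same way, and we take $\eta^2\le c_2$.

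**Properties 2 and 4.** Since $\mathbb ES_{ij}^2=1$, Markov's inequality gives property 2 with probability at least $0.9$.

Obtain $S'$, $x'_i$ and $y'_j$ by clipping the entries of $S$, $x_i$ and $y_j$ to $[-B,B]$. Then
$$
\mathbb E(S_{ij}-S'_{ij})^2\le\frac{\mathbb ES_{ij}^4}{B^2}\le\frac9{B^2},\qquad\mathbb E(S_{ij}-S''_{ij})^2=\mathbb E(x_{11}y_{11}-x'_{11}y'_{11})^2.
$$
Both quantities tend to zero as $B\to\infty$, uniformly in $M$. For a large constant $B$, property 4 therefore holds with probability at least $0.9$. All four properties hold together with positive probability when $M$ is large. ∎

## Appendix C: Proof of Lemma 4.1

We use a spectral bound on nearly constant submatrices, as in Lindsey's lemma for Hadamard matrices. Put $W=(d+2)P^{(d)}$ and $\lambda=\lceil(2^{d+4}K)^{1/(d+2)}\rceil$. The assumption on $K$ ensures that $2\lambda\le b$. For $t\in\mathbb R$, define entrywise
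$$
\Phi_t=\frac1\lambda\sum_{k=\lambda+1}^{2\lambda}\exp\big(2\pi\mathrm i\,k(W-t)\big).
$$
Up to a scalar of modulus one, the $k$th summand is $(\phi_k\phi_k^\top)\otimes F_k^{\otimes d}$, where
$$
\phi_k=(e^{2\pi\mathrm ika/b})_{0\le a<b},\qquad F_k=(e^{2\pi\mathrm ikaa'/b^2})_{0\le a,a'<b}.
$$

The large sieve inequality [14] states that, if real numbers $\omega_a$ are $\delta$-separated modulo one, then the matrix $(e^{2\pi\mathrm i\omega_aa'})$ with columns $0\le a'<b$ has squared operator norm at most $b+1/\delta$. The numbers $ka/b^2$, $0\le a<b$, are $k/b^2$-separated modulo one. Hence $\|F_k\|_{\rm op}^2\le2b^2/\lambda$.

The vectors $\phi_k$ are mutually orthogonal. So the summands have mutually orthogonal row spaces and mutually orthogonal column spaces, and
$$
\|\Phi_t\|_{\rm op}\le\frac b\lambda\Big(\frac{2b^2}\lambda\Big)^{d/2}\le\frac m{4\sqrt K}.
$$
Entrywise, ${\rm Re}\,\Phi_t\ge1-8\pi^2\lambda^2(W-t)^2$. Every submatrix $I\times J$ therefore satisfies
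$$
|I||J|-8\pi^2\lambda^2\sum_{I\times J}(W_{ij}-t)^2\le\frac{m\sqrt{|I||J|}}{4\sqrt K}.
$$

Sum this over the biclusters, with $t$ equal to the average of $W$ on each. By the Cauchy–Schwarz inequality, the right sides add up to at most $m^2/4$. If the biclusters cover at least half of the matrix, we obtain $\|R_g(W)\|_{\rm F}^2\ge m^2/(32\pi^2\lambda^2)$.

Otherwise, the background has at least $m^2/2$ entries. Let $t$ be its average. With all other coordinates fixed, at most $b/8+1\le b/4$ values of $u$ give $|W-t|\le1/16$. At least $m^2/4$ background entries thus differ from $t$ by more than $1/16$, and $\|R_g(W)\|_{\rm F}^2\ge m^2/1024$. Either case proves the lemma. ∎

## Appendix D: Proof of Lemma 4.2

Within the $(N-1)$-dimensional space of vectors with sum zero, $Y$ is Gaussian with mean $R_G$ and identity covariance. Note that $\rho^2\le N/4$. Put $a^2=\mathbb E\|Y\|^2=N-1+\rho^2$. By Gaussian concentration, every fixed moment of $\|Y\|-a$ is bounded by a constant.

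**Part 1.** For a Gaussian vector $Y$ in dimension $k$ with mean $\mu$ and identity covariance, we have [2]
$$
\mathbb E[Y\varphi(\|Y\|^2)]=\mu\,\mathbb E\varphi(\chi^2_{k+2+2J}),\qquad J\sim{\rm Poisson}(\|\mu\|^2/2),
$$
whenever the expectations exist. Thus $\mathbb E\hat Z_G=\kappa_GR_G$ with $\kappa_G=\sqrt N\,\mathbb E(\chi^2_{N+1+2J})^{-1/2}$. Jensen's inequality gives
$$
\kappa_G^2\ge\frac N{N+1+\rho^2}\ge\frac14. \tag{12}
$$
For the variance, assume that $\rho>0$ and put $Y_1=\langle Y,R_G\rangle/\rho$. Then $\langle\hat Z_G,R_G\rangle=\rho\sqrt N\,Y_1/\|Y\|$, and
$$
\Big|\frac{Y_1}{\|Y\|}-\frac\rho a\Big|\le\frac{\big|\|Y\|-a\big|+|Y_1-\rho|}a.
$$
Since $a^2\ge N/2$, the variance is at most $C\rho^2$.

**Part 2.** By Gaussian concentration, with probability at least $1-4e^{-2h}$,
$$
|\langle Z_G^\circ,R_G\rangle|\le2\rho\sqrt h,\qquad\big|\|Z_G^\circ\|-\sqrt N\big|\le4\sqrt h.
$$
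On this event, we bound $\langle\hat Z_G,R_G\rangle=\sqrt N(\rho^2+\langle Z_G^\circ,R_G\rangle)/\|Y\|$ in three cases.

- If $\rho\ge4\sqrt h$, then $\|Y\|\le\sqrt N+2\rho\le2\sqrt N$, and the inner product is at least $\rho^2/4$.
- If $\rho<4\sqrt h$ and $N\le256h$, it is at least $-\rho\sqrt N\ge-64h$.
- If $\rho<4\sqrt h$ and $N>256h$, then $\|Y\|\ge\sqrt N/2$ and $\rho^2-2\rho\sqrt h\ge-h$, so it is at least $-2h$.

In the last two cases $\rho^2/4\le4h$, and the claim follows.

**Part 3.** We have $\kappa_G^2\le N\,\mathbb E(N-1+2J)^{-1}$. The quantity inside this expectation is a concave increasing function of $(J+1)^{-1}$, and $\mathbb E(J+1)^{-1}\le2/\rho^2$. Hence $\kappa_G^2\le N/(N-3+\rho^2)$, which also holds when $\rho=0$. Together with (12), this gives the assertions about $\kappa_G$, and also $|\kappa_G-\sqrt N/a|\le C/N$.

Put $\tau=\sqrt N/\|Y\|$. The variable $\|Y\|^2$ stochastically dominates $\chi^2_{N-1}$, so $\mathbb E\|Y\|^{-16}\le(N-17)^{-8}$. Since $\tau-\sqrt N/a=\sqrt N(a-\|Y\|)/(a\|Y\|)$, Hölder's inequality gives
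$$
\|\tau-\kappa_G\|_{L^8}\le\frac C{\sqrt N},\qquad\|\tau-1\|_{L^8}\le\frac{C(1+\rho)}{\sqrt N}.
$$
Finally, $\Xi_G=(\tau-1)Z_G^\circ+(\tau-\kappa_G)R_G$. Another application of Hölder's inequality gives $\mathbb E\langle\Xi_G,v\rangle^2\le C(1+\rho^2)/N$ for unit vectors $v$, and $\mathbb E\|\Xi_G\|^4\le C(1+\rho^2)^2$. ∎
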